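# Recommendation Subgraphs with Little or No Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

In the $(c,a)$-recommendation subgraph problem, each of $l$ popular pages keeps $c$ of its $d$ candidate links, so that as many as possible of $r$ undiscovered pages receive $a$ links. The cheapest known method samples links at random and needs no working space. We ask whether sampling is the best that can be done at that price, and how much memory it takes to do better. We consider one-pass algorithms that fix the links of each page when they read it and have free shared randomness.

For fixed $c,a,d$ we find the best worst-case ratio achievable with $o(r)$ bits. It is $\int_0^1\Pr[\mathrm{Bin}(d-1,x)<c]^a\,dx$, and a memoryless hashing rule attains it. This ratio is of order $1/d$, whereas sampling guarantees only $(c/d)^a$. In the fixed degree random model, with $c$, $a$ and $l/r$ fixed, we find the best asymptotic coverage achievable with $o(r/d)$ bits. A memoryless rule is again optimal, and we determine exactly when that rule is sampling.

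Finally, in the same model with $1\ll d\ll r/\log r$, we show that $(\frac{\pi^2}{3\ln 2}+o(1))\,cr/d$ bits suffice for an almost perfect solution. For $c=a=1$ and $l=r$, we prove that the constant $\frac{\pi^2}{3\ln2}$ is optimal.

## 1 Introduction

### 1.1 Recommendations for Discovery

Antikacioglu, Ravi and Sridhar [1] model the choice of recommendations on a website as a subgraph selection problem. They compare three algorithms by quality, time and working space. Of these, only sampling runs in constant space, which lets a server choose the links of a page from that page's candidates alone.

On random inputs with $a=1$, they show that sampling is a $(1-1/e)$-approximation. They also point out that this analysis does not extend to larger $a$ in the realistic case where links are scarce. Sampling then spreads links too thinly, and few pages collect $a$ of them.

### 1.2 Working Space as a Resource

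Pages need no memory in order to coordinate, since they can agree in advance on which targets to favor. Too much agreement is also wasteful, because a favored target gains nothing after its first $a$ links. This raises three questions. What is the best memoryless rule? Does a small amount of memory improve on it? How much memory removes the waste altogether?

### 1.3 Our Contributions

Our results concern the one-pass model of Section 3.

1. **Worst case.** For all fixed $c<d$ and $a$, we determine the optimal approximation ratio with $o(r)$ bits (Theorems 2 and 3).
2. **Random inputs.** For all fixed $c,a,l/r$ and all $c<d=o(r)$, we determine the optimal coverage with $o(r/d)$ bits in the fixed degree model, up to $o(r)$ (Theorem 4).
3. **Almost perfect solutions.** For $1\ll d\ll r/\log r$ in that model, about $4.75\,cr/d$ bits suffice (Theorem 6). A matching lower bound holds for $c=a=1$ and $l=r$ (Theorem 7). It rests on a new entropy inequality for random sets (Lemma 8).

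## 2 Related Work

The offline problem is closely related to matching with lower quotas [2]. Choosing the candidates with the smallest shared hash values is the min-hash idea [3]. Emek et al. [4] use such random priorities for online set packing, so the algorithm of Theorem 2 is not new. Bavarian et al. [5] prove optimality results for min-hash when two players each choose one element. Our contribution is the exact ratio for every $c$ and $a$, and its optimality against algorithms that have memory. The hard instance hides a useful candidate among decoys, as in the lower bounds of Dobzinski, Nisan and Oren [6].

In the random model, the constraint on the loads that a rule can produce is Border's condition from auction theory [7, 8]. For an S-shaped objective under such a constraint, the optimal solution is known in Bayesian persuasion as upper censorship [9], and convex majorants are a standard certificate [10]. We borrow both ideas.

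The closest work on memory is the choice–memory tradeoff of Alon, Gurel-Gurevich and Lubetzky [11]. In our notation, their matching results have $c=a=1$ and $l=(1-\delta)r$. They show that a small multiple of $r/d$ bits forces $\Omega(r)$ collisions. They also show that $C(\delta)r/d$ bits avoid all collisions, subject to roughly logarithmic lower bounds on $d$ and on the memory. Menuhin and Naor [12] prove bounds for low-memory card shuffling, using the fact that two memory states determine the set of cards drawn between them. The bounds in both papers are tight up to constant factors. We obtain the exact coverage below the scale $r/d$, and the exact memory constant at full load.

Our third algorithm is Ranking [13] with a fixed order. Its analysis uses the connection between Ranking and Mallows permutations described by Angel, Holroyd, Hutchcroft and Levy [14].

## 3 Our Model

### 3.1 The Recommendation Subgraph Problem

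Let $R=\{1,\dots,r\}$ and $1\le c<d$. Each page $t\in\{1,\dots,l\}$ has a list $X_t\in R^d$ and links to at most $c$ distinct entries of it. A vertex of $R$ is *covered* if at least $a$ pages link to it. We write $\mathrm{OPT}$ for the largest possible number of covered vertices, so $\mathrm{OPT}\le\min(r,\lfloor cl/a\rfloor)$. In the **fixed degree model** of [1], all entries of all lists are independent and uniform in $R$.

### 3.2 Memory Requirements

An *algorithm with $m$ bits* reads the lists in order. From $t$, its state $M_{t-1}$ and the list $X_t$, it fixes the links of page $t$ and computes a new state $M_t\in\{0,1\}^m$. It may consult a read-only random string that is independent of the input. We do not charge for this string or for computation within a step. The algorithm is *memoryless* if $m=0$. In impossibility proofs we fix the random string, which makes the algorithm deterministic, and we may assume $m\ge1$.

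### 3.3 Simple Solutions

We study three algorithms.

- **Hashing:** every page prefers the candidates with the smallest hash values.
- **Pooling:** every page samples from a common pool of targets, and falls back on a fixed order outside it.
- **Ranking:** every page prefers the earliest targets not yet served, and the served set is stored as an integer partition.

| | Hashing | Pooling | Ranking |
|---|---|---|---|
| Input | arbitrary | fixed degree | fixed degree |
| Bits kept between pages | $0$ | $0$ | $O(cr/d)$ |

### 3.4 Notation and Standard Facts

Put
$$\phi(y)=\Pr[\mathrm{Poisson}(y)\ge a],\qquad \beta(x)=\Pr[\mathrm{Bin}(d-1,x)<c].$$
The function $\phi$ is increasing and 1-Lipschitz. It is strictly convex on $[0,a-1]$ and strictly concave on $[a-1,\infty)$. The function $\beta$ decreases strictly from $1$ to $0$ on $[0,1]$. Take $d$ independent uniform numbers, and count those that are at most $x$ and among the $c$ smallest. This gives
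$$d\int_0^x\beta=\mathbb E\min(c,\mathrm{Bin}(d,x)).\tag{1}$$

Entropy $H$ is measured in nats. Suppose the lists are independent and $Y$ is a discrete random variable. Let $\tau_t$ be the expected total variation distance between the law of $X_t$ given $(Y,X_{<t})$ and its unconditional law. Since $\sum_tI(X_t;Y\mid X_{<t})\le H(Y)$, Pinsker's inequality gives
$$\sum_t\tau_t\le\sqrt{lH(Y)/2}.\tag{2}$$

Finally, let $z\in[0,\infty)^R$, let $b\ge0$ be an integrable function on $[0,1]$, and suppose $\frac1r\sum_{v\in A}z_v\le\int_0^{|A|/r}b+\xi$ for all $A\subseteq R$. Then every increasing convex $K$-Lipschitz function $g$ satisfies
$$\frac1r\sum_vg(z_v)\le\int_0^1g(b(x))\,dx+K\xi.\tag{3}$$
For $g=(\,\cdot-y)_+$, this follows by taking $A=\{v:z_v>y\}$. Any other $g$ is a constant plus a mixture of these functions with total weight at most $K$.

## 4 Algorithms for Recommendation Subgraphs

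We first show that a small memory leaves the in-degrees essentially Poisson. This is the basis of both optimality proofs for memoryless rules.

**Lemma 1.** *Suppose the lists are independent, and each $v\in R'\subseteq R$ occurs in each list with probability at most $d/r$. For a deterministic algorithm with $m\ge1$ bits, let $p_v(t,s)$ be the probability that page $t$ links to $v$ from state $s$. Let $\mathcal K$ be the convex hull of the vectors $(l\,p_v(t,s))_{v\in R'}$ over all $t,s$. Then the expected number of covered vertices in $R'$ is at most*
$$\max_{z\in\mathcal K}\sum_{v\in R'}\phi(z_v)+8cl\,(md/r)^{1/3}.$$

*Proof.* We may assume $md\le r$. Put $T=\lceil m^{1/3}(r/d)^{2/3}\rceil$ and $\epsilon=Td/r$. Cut the pages into consecutive blocks of length $T$, the last possibly shorter. Let $Y$ list the states between blocks, so that $H(Y)\le lm/T$. Fixing $Y$ imposes a separate condition on the lists of each block. Hence the outputs of the blocks are independent given $Y$.

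Call a link to $v\in R'$ a *repeat* if its block has already linked to $v$. A block links to at most $cT$ vertices, so the expected number of repeats is at most $c\epsilon l$.

Let $b_{j,v}$ be the probability, given $Y$, that block $j$ links to $v$. Let
$$z_{j,v}=\sum_{t\text{ in block }j}\mathbb E[p_v(t,M_{t-1})\mid Y]\le\epsilon .$$
Compare both quantities with the expected number of links from block $j$ to $v$ given $Y$. Summed over $j$ and $v$, the first comparison costs the expected number of repeats and the second costs at most $2c\sum_t\tau_t$. By (2),
$$\mathbb E\sum_{j,v}|b_{j,v}-z_{j,v}|\le c\epsilon l+cl\sqrt{2m/T}.$$

The vector $z_v=\sum_jz_{j,v}$ lies in $\mathcal K$, and $\sum_vz_v\le cl$. Given $Y$, the number of blocks linking to $v$ is a sum of independent indicators. By Le Cam's inequality, its total variation distance from $\mathrm{Poisson}(z_v)$ is at most $\sum_j|b_{j,v}-z_{j,v}|+\epsilon z_v$.

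A covered vertex either receives links from $a$ blocks or receives a repeat. The total error is therefore at most $3c\epsilon l+cl\sqrt{2m/T}\le8cl(md/r)^{1/3}$. ∎

### 4.1 The Hashing Algorithm

> **Algorithm 1.** Read independent uniform values $h(v)\in[0,1]$ from the random string. Each page links to its $c$ distinct candidates of smallest value, or to all of them if it has fewer.

Define
$$\rho(c,a,d)=\int_0^1\beta(x)^a\,dx.$$

**Theorem 2.** *On every input, hashing covers at least $\rho(c,a,d)\cdot\mathrm{OPT}$ vertices in expectation.*

*Proof.* Let $v$ be a candidate of at least $a$ pages. Fix $a$ of them and condition on $h(v)=x$. Each of these pages links to $v$ with probability at least $\beta(x)$. These events are increasing in the other hash values, so by Harris's inequality they all occur with probability at least $\beta(x)^a$. Now integrate over $x$ and sum over $v$. ∎

For $c=1$ the ratio is $1/(a(d-1)+1)$. In general, $1-\beta(x)\le(edx/c)^c$ gives $\rho\ge\frac{c}{2ed}a^{-1/c}$.

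By comparison, the worst-case ratio of sampling is $(c/d)^a$. To see this, take many disjoint groups of $a$ pages, give each group a private target, and let all pages share their other $d-1$ candidates.

We next show that the ratio $\rho$ cannot be improved with sublinear memory.

**Theorem 3.** *Fix $c<d$, $a$ and $\epsilon>0$. There is $k>0$ such that, for every algorithm with $o(r)$ bits and all large $r$, there is an input with $l=\lfloor kr\rfloor$ on which the expected coverage is less than $(\rho(c,a,d)+\epsilon)\,\mathrm{OPT}$.*

*Proof.* Let $Z$ be a sequence of $n=\lceil k^{a+1}r\rceil$ independent uniform vertices. Given $Z$, generate the lists independently as follows. A uniform position holds a *target*, which is uniform in $R$. The other positions hold *decoys*, which are independent uniform entries of $Z$. Linking every page to its target shows that
$$\mathbb E\,\mathrm{OPT}\ge re^{-k}k^a/a!-o(r).$$

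Fix a step $t$ and a state $s$. Let $q_v^Z$ be the probability of linking to $v$, given $Z$ and given that the target is $v$. Let $q_v$ be the same probability when the decoys are instead uniform in $R$.

In the latter case the whole list is uniform and independent of the position of the target. It has a repeated entry with probability at most $d^2/r$. Hence (1) gives
$$\frac1r\sum_{v\in A}q_v\le\int_0^{|A|/r}\beta+\frac{d^2}r\qquad\text{for all }A\subseteq R.$$
By (3), $\frac1r\sum_vq_v^a\le\rho+o(1)$.

Changing one entry of $Z$ changes each $q_v^Z$ by at most $d/n$, so $\operatorname{Var}q_v^Z\le d^2/n$. Also $|\mathbb Eq_v^Z-q_v|\le d^2/n$. Thus $D=\frac1r\sum_v|q_v^Z-q_v|$ has mean $o(1)$, and McDiarmid's inequality gives $\Pr[D>\mathbb ED+\xi]\le e^{-2\xi^2n/d^2}$. There are only $l2^m=e^{o(r)}$ pairs $(t,s)$. So with probability $1-o(1)$, all of them satisfy
$$\frac1r\sum_v(q_v^Z)^a\le\rho+o(1).$$

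Fix such a $Z$ and apply Lemma 1 to the set $R'$ of vertices that do not occur in $Z$. For these vertices, $p_v(t,s)=q_v^Z/r$. We have $\phi(y)\le y^a/a!$, and the right side is convex. Counting all vertices of $Z$ as covered, the expected coverage is therefore at most $n+r\rho k^a/a!+o(r)$.

The ratio of the two expectations is at most $e^k(\rho+k\,a!)+o(1)$, which is below $\rho+\epsilon$ for small $k$. The bounds are uniform in the random string, so averaging gives the required input. ∎

### 4.2 The Pooling Algorithm

On random inputs, hashing can send too many links to the vertices it likes best. We correct this by treating a fraction $\theta$ of the vertices as equally good.

> **Algorithm 2.** Give an entry $v$ the key $\max(v,\lfloor\theta r\rfloor)$. Each page selects its $c$ entries of smallest key, breaking ties at random, and links to them.

For $\theta=1$ this is sampling. Write $k=l/r$ and define
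$$\lambda(x)=kd\,\beta(x),\qquad\bar\lambda(\theta)=\frac1\theta\int_0^\theta\lambda,\qquad F(\theta)=\theta\,\phi(\bar\lambda(\theta))+\int_\theta^1\phi(\lambda(x))\,dx,$$
with $\bar\lambda(0)=kd$. Let $T_\theta$ be the tangent line to $\phi$ at $\bar\lambda(\theta)$. Differentiating gives
$$F'(\theta)=T_\theta(\lambda(\theta))-\phi(\lambda(\theta)).\tag{4}$$

**Theorem 4.** *Fix $c,a,k$, and consider the fixed degree model with $c<d=o(r)$. Pooling covers $rF(\theta)+o(r)$ vertices in expectation. No algorithm with $o(r/d)$ bits covers more than $r\max_\theta F(\theta)+o(r)$ in expectation.*

*Proof.* Since $y\phi'(y)\le a$, equation (4) gives $|F'|\le a+1$. We may therefore assume that $\theta r$ is an integer.

By (1) and symmetry, the expected number of selected entries equal to $v$, over all pages, is $\bar\lambda(\theta)$ if $v\le\theta r$. For larger $v$ it is the average of $\lambda$ on $[(v-1)/r,v/r]$.

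Two given positions of a list are equal and both selected with probability at most $\frac1r\cdot\frac c{d-1}$, because the first must remain selected when the second is deleted. So equal entries cost $O(cld/r)=o(r)$ links in expectation. Each in-degree is binomial with success probability at most $d/r$, so Poisson approximation costs $O(cld/r)$ in total. Summing over $v$ and using the monotonicity of $\phi\circ\lambda$ proves the first claim.

For the second claim, apply Lemma 1 with $R'=R$. A page can send at most $\min(c,j)$ links into a set $A$ that contains $j$ of its entries. By (1), every $z\in\mathcal K$ thus satisfies $\frac1r\sum_{v\in A}z_v\le\int_0^{|A|/r}\lambda$. In view of (3), it is enough to find an increasing convex Lipschitz function $g\ge\phi$ and a value $\theta$ with $\int_0^1g(\lambda(x))\,dx=F(\theta)$.

If $kd\le a-1$, take $\theta=0$. Let $g$ equal $\phi$ up to $a-1$ and continue it along its tangent.

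Otherwise, (4) and strict concavity show that $F'>0$ for small $\theta>0$. Let $\theta$ be the first positive zero of $F'$, or $1$ if there is none. Strict convexity gives $F'<0$ wherever $\bar\lambda\le a-1$, so $\bar\lambda(\theta)>a-1$. Hence $T_\theta-\phi$ is nonnegative on $[a-1,\infty)$, positive at $a-1$ and concave on $[0,a-1]$. Put $s=\lambda(\theta)$. There are two cases.

- If $F'(\theta)=0$, then $T_\theta-\phi$ vanishes at $s$, and $s<a-1$. It is nonnegative to the right of $s$ and has positive slope at $s$. Take $g=\phi$ on $[0,s]$ and $g=T_\theta$ beyond.
- If $F'$ has no positive zero, then $s=0$ and $T_\theta\ge\phi$ everywhere. Take $g=T_\theta$.

In both cases $g$ is affine on the range of $\lambda$ over $[0,\theta]$, so $\int_0^1g(\lambda(x))\,dx=F(\theta)$. ∎

The ratio $\phi(y)/(y\phi'(y))=\sum_{i\ge0}y^i(a-1)!/(a+i)!$ increases from $1/a$ to infinity. Let $y_a$ be the point where it equals $1$. Thus $y_1=0$, and for $a\ge2$ the point $y_a$ maximizes $\phi(y)/y$.

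**Corollary 5.** *In the setting of Theorem 4 with $d$ fixed, sampling is asymptotically optimal among algorithms with $o(r)$ bits if and only if $ck\ge y_a$. If $ck<y_a$, then $\max F\le ck\,\phi(y_a)/y_a$, with equality in the limit $d\to\infty$.*

*Proof.* Any affine majorant $g$ of $\phi$ gives $F\le g(ck)$, because $\int_0^1\lambda=ck$. If $ck\ge y_a$, the tangent at $ck$ is such a majorant, so $\max F=\phi(ck)=F(1)$.

If $ck<y_a$, then $F'(1)=\phi(ck)-ck\phi'(ck)<0$, so $\theta=1$ is not optimal. The majorant $y\phi(y_a)/y_a$ gives the upper bound. For $\theta=ck/y_a$, identity (1) gives $\bar\lambda(\theta)\to y_a$ as $d\to\infty$, so the bound is attained in the limit. ∎

Since $\phi(y)<\min(1,y/a)$ for $y>0$, algorithms with $o(r/d)$ bits always fall short of $\min(r,cl/a)$ by a constant factor. The next algorithm closes this gap.

### 4.3 The Ranking Algorithm

For a finite set $C$ of positive integers, let $A(C)$ count the pairs $u<v$ of positive integers with $u\notin C$ and $v\in C$. Counting these pairs separately for each $v$ gives a partition of the integer $A(C)$. This is a bijection between sets of size $t$ and partitions with at most $t$ parts.

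Fix $\epsilon>0$ and put
$$n=\min(r,\lfloor cl/a\rfloor),\qquad w=r/\lfloor d/c\rfloor,\qquad y=(1+\epsilon)w,\qquad A^*=\pi^2y^2/6.$$

> **Algorithm 3.** Cut each list into $c$ sublists of length $\lfloor d/c\rfloor$. Group the first $an$ sublists into $a$ rounds of $n$. Start each round with $C=\emptyset$. For each sublist, link to its smallest entry in $\{1,\dots,n\}\setminus C$, if there is one, and add that entry to $C$. Store $C$ by its size and its partition. Stop if $A(C)>A^*$.

**Theorem 6.** *Fix $c,a,\epsilon$, and consider the fixed degree model with $d\to\infty$ and $d=o(r/\log r)$. Ranking uses at most $(1+\epsilon+o(1))\frac{\pi^2}{3\ln2}\cdot\frac{cr}d$ bits. With probability $1-o(1)$ it covers $\min(r,\lfloor cl/a\rfloor)-O(r/d)$ vertices.*

*Proof.* Let $\mathcal P(y)=\prod_{i\ge1}(1-e^{-i/y})^{-1}$ be the generating function of partitions. Comparison with an integral gives $\ln\mathcal P(y)\le\pi^2y/6$, with asymptotic equality as $y\to\infty$. The number of partitions of size at most $A^*$ is therefore at most $e^{A^*/y}\mathcal P(y)\le e^{\pi^2y/3}$. Storing $|C|$ takes $O(\log r)=o(w)$ further bits, which proves the space bound.

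Consider one round, ignoring the stopping rule. Before step $t$, order $R$ so that $\{1,\dots,n\}\setminus C$ comes first, in increasing order. Let $J_t$ be the number of vertices that precede every entry of the sublist. The $J_t$ are independent, and $\Pr[J_t\ge j]\le e^{-j/w}$.

Start with $\hat C_0=\emptyset$, and form $\hat C_t$ by adding the $(J_t+1)$-st smallest positive integer missing from $\hat C_{t-1}$. By induction, the algorithm's set is $\hat C_t\cap\{1,\dots,n\}$. So $A(C)\le A(\hat C_t)$.

Let $u_1<u_2<\cdots$ be the missing integers. A step replaces $u_i$ by $u_{i+1}$ for $i>J_t$, and $A(\hat C_t)=\sum_i(t+i-u_i)$. Hence $A(\hat C_t)$ is increasing in $J_1,\dots,J_t$. To bound it, we may assume that $\Pr[J_t\ge j]=e^{-j/w}$.

Now $J_1+\dots+J_t$ equals $A(\hat C_t)$ plus the number of inversions in the order of insertion. Thus $\Pr[\hat C_t=C]$ is proportional to $e^{-A(C)/w}$, and
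$$\mathbb E\,e^{(1/w-1/y)A(\hat C_t)}=\prod_{i\le t}\frac{1-e^{-i/w}}{1-e^{-i/y}}\le\frac{\mathcal P(y)}{\mathcal P(w)}.$$
Markov's inequality gives $\Pr[A(\hat C_t)>A^*]\le\exp(-(\epsilon^2\pi^2/6-o(1))w)=o(1/r)$. So with probability $1-o(1)$, this never happens in any round.

If $\hat C_n$ misses $s$ elements of $\{1,\dots,n\}$, then it contains $s$ larger integers, and so $s^2\le A^*$. Each round thus misses $O(w)$ vertices. A page can choose a vertex twice only if it straddles two rounds, which costs at most $ac$ vertices. ∎

### 4.4 The Exact Memory Threshold

**Theorem 7.** *Consider the fixed degree model with $c=a=1$, $l=r$, $d\to\infty$ and $d=o(r)$. An algorithm that covers $r-o(r)$ vertices in expectation must use at least $(\frac{\pi^2}{3\ln2}-o(1))\,r/d$ bits.*

If vertices were covered independently, we could charge memory to each uncovered vertex according to its log-odds of being uncovered. An algorithm may create correlations, so we construct labels that play the role of log-odds for arbitrary distributions.

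Fix $\delta\in(0,1)$ and define, for real $x$,
$$\sigma=\frac{e^x}{1+e^x},\qquad\psi=\ln(1+e^x),\qquad\kappa=\frac{\psi}{\sigma+\delta},\qquad f=(\sigma+\delta)e^{-x},\qquad\eta=(1+e^{-x})\psi-x.$$
The function $\kappa$ is strictly increasing, being the product of $-\ln(1-\sigma)/\sigma$ and $\sigma/(\sigma+\delta)$. It is integrable at $-\infty$. The function $f$ is decreasing and $fe^x$ is increasing, so $f+f'\ge0$. Direct calculation gives
$$\eta(x)=\int_x^\infty\kappa f,\qquad\kappa f\cdot(1+e^x)=\eta+x,\qquad\sigma\eta=H(\mathrm{Bernoulli}(\sigma)).\tag{5}$$
For a function $V$ on subsets of $R$, write $\partial_vV(S)=V(S\cup\{v\})-V(S\setminus\{v\})$.

**Lemma 8.** *Let $\mu_0,\dots,\mu_r$ be strictly positive distributions on the subsets of $R$. There are functions $\Psi_s(S)$ and real labels $x_s(S,v)$, for $1\le s\le r$, such that*

- *(i) $\mathbb E_{\mu_s}\sum_{v\in S}\eta(x_s(S,v))\le H(\mu_s)+1$;*
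- *(ii) $\partial_v\Psi_s(S)\ge\int_{-\infty}^{\min(x_s(S,v),\,1/\delta)}\kappa-1/r$;*
- *(iii) $\sum_s(\mathbb E_{\mu_{s-1}}\Psi_s-\mathbb E_{\mu_s}\Psi_s)\le r\int_{-\infty}^{\infty}\kappa e^{-\psi}$.*

*Proof.* Put $\epsilon=1/(3r)$. For a grid $\alpha_1<\dots<\alpha_K$, set $y_0=0$, $y_j=\kappa(\alpha_j)$ and $\gamma_j=y_j-y_{j-1}>0$. Define
$$\bar\kappa(x)=\sum_j\gamma_j\mathbf 1[x\ge\alpha_j]\le\kappa(x),\qquad\bar\eta(x)=\int_x^\infty\bar\kappa f\le\eta(x).$$
Take $\alpha_1$ very negative, and then make the grid long and fine. In this way we ensure that

- $\alpha_1\le\partial_v\ln\mu_s(S)$ for all $s,S,v$, and all gaps are at most $\epsilon$;
- $\bar\eta\ge\eta-\epsilon$ on $[\alpha_1,\infty)$, and $\int_{-\infty}^{1/\delta}(\kappa-\bar\kappa)\le\epsilon$.

**The potential.** Let $\pi_j$ be the product distribution that contains each vertex with probability $\sigma(\alpha_j)$, so that $\partial_v\ln\pi_j=\alpha_j$. Call strictly positive distributions $\nu_1,\dots,\nu_K$ *admissible* if each function
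$$V_j=\sum_{i\ge j}\gamma_i\ln(\nu_i/\pi_i)$$
is nondecreasing under inclusion. For strictly positive $\mu$, let $\Phi(\mu)$ be the maximum of $\mathbb E_\mu V_1$ over admissible sequences. The maximum exists because the objective tends to $-\infty$ when any $\nu_i(S)$ tends to $0$. The choice $\nu_i=\pi_i$ and the bound $V_1\le V_1(R)$ give
$$0\le\Phi(\mu)\le r\sum_j\gamma_j\ln\frac1{\sigma(\alpha_j)}=r\int\bar\kappa e^{-\psi}.$$
Let $\Psi_s$ be an optimal $V_1$ for $\mu_s$. The $s$-th term of (iii) is at most $\Phi(\mu_{s-1})-\Phi(\mu_s)$, so (iii) follows.

**The labels.** Fix $s$ and its optimal sequence, and put $\nu_0=\mu_s$. The function $\Gamma_j(x)=\sum_{i\ge j}\gamma_i(x-\alpha_i)_+$ is an increasing bijection from $[\alpha_j,\infty)$ to $[0,\infty)$. Define $x_{j,v}(S)\ge\alpha_j$ by
$$\Gamma_j(x_{j,v}(S))=\partial_vV_j(S).$$
This label does not depend on whether $v\in S$. Set $x_s(S,v)=x_{1,v}(S)$. Since $\Gamma_1(x)=\int_{-\infty}^x\bar\kappa$, we obtain (ii).

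To prove (i), define
$$P_j(x)=\bar\eta(x)-y_{j-1}f(x),\qquad Q_j(x)=y_{j-1}f(x)e^x,$$
$$W_j(S)=\sum_{v\in S}P_j(x_{j,v}(S))+\sum_{v\notin S}Q_j(x_{j,v}(S)).$$
On $[\alpha_j,\infty)$ the function $Q_j$ is nondecreasing, and $P_j'\le-(\bar\kappa-y_{j-1})f\le0$. We pass from $\mathbb E_{\nu_0}W_1$ to $\mathbb E_{\nu_K}W_K$ by alternately changing the distribution and the function.

**Changing the distribution.** For $u\notin S$, call $(S,u)$ *tight* if $\partial_uV_j(S)=0$. Suppose a function $\xi$ has $\partial_u\xi(S)\ge0$ on all tight pairs. We claim that
$$\mathbb E_{\nu_{j-1}}\xi\le\mathbb E_{\nu_j}\xi.\tag{6}$$
Multiply $\nu_j$ by $e^{\tau\xi/\gamma_j}$ and, if $j\ge2$, multiply $\nu_{j-1}$ by $e^{-\tau\xi/\gamma_{j-1}}$. Then renormalize. This adds $\tau\xi$ and a constant to $V_j$, and changes every other $V_i$ by at most a constant. The sequence thus stays admissible for small $\tau>0$. The objective changes by $\tau(\mathbb E_{\nu_{j-1}}\xi-\mathbb E_{\nu_j}\xi)+O(\tau^2)$, so optimality proves (6).

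We check that $\xi(S)=W_j(S)+\ln\nu_{j-1}(S)+2\epsilon|S|$ qualifies. Let $(S,u)$ be tight and add $u$ to $S$. As $V_j$ is nondecreasing, $\partial_vV_j$ can only fall for $v\in S$, and can only rise for $v\notin S\cup\{u\}$. So no term of $W_j$ with $v\ne u$ decreases. The label of $u$ is $\alpha_j$, and by (5) its term changes by
$$\bar\eta(\alpha_j)-y_{j-1}f(\alpha_j)(1+e^{\alpha_j})\ge-\alpha_j-\epsilon.$$
Also $\partial_u\ln\nu_{j-1}(S)\ge\alpha_j-\epsilon$. For $j=1$ this holds by the choice of $\alpha_1$. For $j\ge2$ it follows from $\partial_uV_{j-1}(S)\ge0=\partial_uV_j(S)$. Hence (6) applies. Using $\mathbb E_{\nu_j}\ln\nu_{j-1}\le-H(\nu_j)$, we get
$$\mathbb E_{\nu_{j-1}}[W_j+2\epsilon|S|]-H(\nu_{j-1})\le\mathbb E_{\nu_j}[W_j+2\epsilon|S|]-H(\nu_j).\tag{7}$$

**Changing the function.** We claim that, for $j<K$,
$$\mathbb E_{\nu_j}W_j\le\mathbb E_{\nu_j}W_{j+1}.\tag{8}$$
Fix $v$ and condition on $S\setminus\{v\}$. Write $x=x_{j,v}$, $x'=x_{j+1,v}$ and $\ell=\partial_v\ln\nu_j$, so that $v\in S$ with probability $\sigma(\ell)$. The identity $V_j=\gamma_j\ln(\nu_j/\pi_j)+V_{j+1}$ gives
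$$\gamma_j(\ell-x)=\Gamma_{j+1}(x)-\Gamma_{j+1}(x')=\int_{x'}^x(\bar\kappa-y_j).\tag{9}$$
The integrand is nonnegative, so $x$ lies between $x'$ and $\ell$.

Let $U_y(z)=\bar\eta(z)-yf(z)(1-e^{z-\ell})$. The term of $v$ has conditional mean $\sigma(\ell)U_{y_{j-1}}(x)$ in $W_j$, and $\sigma(\ell)U_{y_j}(x')$ in $W_{j+1}$. Away from the grid points,
$$U_{y_j}'(z)=-(\bar\kappa-y_j)f-y_j(f+f')(1-e^{z-\ell}).$$
Integrate this from $x'$ to $x$. The second term contributes at most $0$, because we move toward $\ell$ without passing it. Since $f$ is decreasing, (9) shows that the first term contributes at most $-f(x)\gamma_j(\ell-x)$, in either direction of integration. On the other hand,
$$U_{y_{j-1}}(x)-U_{y_j}(x)=\gamma_jf(x)(1-e^{x-\ell})\le\gamma_jf(x)(\ell-x).$$
Adding the two bounds gives $U_{y_{j-1}}(x)\le U_{y_j}(x')$, which proves (8).

**The last level.** For $j=K$ the label is $x=\ell$. The term of $v$ then has conditional mean $\sigma(\ell)\bar\eta(\ell)\le H(\mathrm{Bernoulli}(\sigma(\ell)))$. By the chain rule,
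$$\mathbb E_{\nu_K}W_K\le\sum_vH(\mathbf 1[v\in S]\mid S\setminus\{v\})\le H(\nu_K).$$
Chaining (7) and (8) now gives $\mathbb E_{\mu_s}W_1\le H(\mu_s)+2\epsilon r$. Finally, $W_1(S)=\sum_{v\in S}\bar\eta(x_{1,v})$, and replacing $\bar\eta$ by $\eta$ costs at most $\epsilon r$. This proves (i). ∎

*Proof of Theorem 7.* Fix the best random string. We first show that the state determines the uncovered set, apart from few exceptions.

Let $D_t(v)$ be the in-degree of $v$ after $t$ pages. There are at most $r$ links, so the expected number of vertices with $D_r(v)\ne1$ is $o(r)$. Let $B$ be the set of vertices $v$ for which $\Pr[D_r(v)\ne1\mid X_{\le t}]\ge1/2$ at some time $0\le t\le r$. Doob's maximal inequality gives $\mathbb E|B|=o(r)$, and hence $H(B)=o(r)$.

If $v\notin B$, then at each time $t$ the number of future links to $v$ equals $1-D_t(v)$ with conditional probability above $1/2$. The conditional law of that number depends only on $(t,M_t)$. Therefore
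$$S_t=\{v\notin B:D_t(v)=0\}$$
is a function of $(B,t,M_t)$. These sets decrease from $R\setminus B$ to $\emptyset$, losing at most one vertex per step. Put $S_t=S_0$ for $t<0$.

Let $G$ be independent of the input, with $\Pr[G=g]=\delta(1-\delta)^g$ for $g\ge0$. For each value of $B$, let $\mu_s$ be the conditional law of $S_{s-G}$, mixed with the uniform distribution at weight $1/r$. Then $H(\mu_s)\le m\ln2+O_\delta(1)$. Apply Lemma 8 separately for each value of $B$.

Choose $s$ uniformly from $\{1,\dots,r\}$, independently of everything else, and put $t=s-G$. Give each $v\in S_{t-1}$ the label $x_s(S_{t-1},v)$. Let $A_x$ be the set of these vertices with label at most $x$, and let $N(x)=\frac dr\mathbb E|A_x|$.

Given $B$ and $s$, the law of $S_{s-1-G}$ is pointwise at most $\mu_s/((1-\delta)(1-1/r))$. Since $-\eta'=\psi e^{-x}$, part (i) gives
$$\int_{-\infty}^\infty\psi e^{-x}N(x)\,dx\le\frac dr\cdot\frac{m\ln2+O_\delta(1)}{(1-\delta)(1-1/r)}.\tag{10}$$

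Step $t$ removes a vertex with probability at least $1-(\mathbb E|B|+\mathbb EG)/r=1-o(1)$. It can remove a vertex of $A_x$ only if $X_t$ meets $A_x$. This set is determined by $(s,G,B,X_{<t})$, and $t$ takes each value with probability at most $1/r$. By (2) with $Y=B$, and then by Jensen's inequality, a vertex of $A_x$ is removed with probability at most
$$1-(1-N(x)/d)^d+o(1)=1-e^{-N(x)}+o(1),$$
uniformly in $x$. So step $t$ removes a vertex with label above $x$ with probability at least $e^{-N(x)}-o(1)$.

Now bound $\mathbb E[\Psi_s(S_{t-1})-\Psi_s(S_t)]$ from below by (ii) and from above by (iii). Since $\int_{-\infty}^{1/\delta}\kappa$ is finite, we obtain
$$\int_{-\infty}^{1/\delta}\kappa e^{-N}\le\int_{-\infty}^\infty\kappa e^{-\psi}+o(1).$$
Substitute $e^{-N}\ge e^{-\psi}(1+\psi-N)$ and use $\kappa e^{-\psi}\le\psi e^{-x}$. This gives
$$\int_{-\infty}^\infty\psi e^{-x}N\ge\int_{-\infty}^{1/\delta}\kappa e^{-\psi}\psi-\int_{1/\delta}^\infty\psi e^{-x}-o(1).$$
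Combine this with (10). Let $r\to\infty$ and then $\delta\to0$, so that $\kappa e^{-\psi}$ increases to $\psi e^{-x}$. We conclude that
$$\liminf\frac{md\ln2}r\ge\int_{-\infty}^\infty\psi^2e^{-x}dx=\int_0^\infty\frac{\ln^2(1+z)}{z^2}\,dz=2\int_0^\infty\frac{u\,du}{e^u-1}=\frac{\pi^2}3.\qquad∎$$

## 5 Numerical Results

The following values come from the formulas above, not from simulation. The last three rows show the covered fraction of $R$ in the fixed degree model, with $ck=1$ and $1\ll d\ll r/\log r$.

| $a$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $y_a$ | 0 | 1.79 | 3.38 | 4.88 | 6.32 |
| Sampling | 0.632 | 0.264 | 0.080 | 0.019 | 0.004 |
| Pooling | 0.632 | 0.298 | 0.194 | 0.147 | 0.120 |
| Ranking | 1 | 0.500 | 0.333 | 0.250 | 0.200 |

The gain does not require large $d$. Take $c=4$, $k=1/4$, $a=3$ and $d=20$, which lie in the ranges used in [1]. Sampling covers about $8\%$ of $R$, while pooling with $\theta=0.28$ covers more than $18\%$, also with no memory.

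## 6 Summary and Future Work

We have determined the best one-pass performance with small memory, both in the worst case and in the fixed degree model. In each case a memoryless rule is optimal. In the random model with $1\ll d\ll r/\log r$, almost perfect solutions appear at the scale of $r/d$ bits. For $c=a=1$ and $l=r$, they appear at exactly $\frac{\pi^2}{3\ln2}\cdot\frac rd$ bits, to first order.

We have not determined the constant for other parameters, and we do not expect the splitting of lists in Algorithm 3 to be optimal for $c\ge2$. It would also be interesting to find the best coverage when the memory is a fixed fraction of the threshold, and to update the stored partition quickly.
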